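\documentclass[a4paper,11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{\Large Exact Asymptotics of Quantum Correlation Detection in the Hoeffding Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In correlation detection, $n$ copies of a state $\rho_{AB}$ are tested against all states $\tau_A^{\otimes n}\otimes\sigma_{B^n}$, with $\tau_A$ fixed and $\sigma_{B^n}$ arbitrary. Hayashi and Tomamichel found the exponent of the optimal type-I error when the type-II error is at most $e^{-nR}$. We determine the error itself, up to a factor $1+o(1)$. The result holds in finite dimensions whenever the support of $\tau_A$ contains that of $\rho_A$, for all but finitely many rates strictly between the R\'enyi mutual informations of orders $0$ and $1$. Under a non-lattice condition the prefactor is $Cn^{-1/(2s)}$, where $s$ is the optimal R\'enyi order, and we compute $C$ from a system of finitely many harmonic oscillators. Under a further nondegeneracy condition, $C$ strictly exceeds the constant for the i.i.d.\ alternative that determines the exponent. We also find the exact prefactors in the remaining lattice and singular cases.
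\end{abstract}

\maketitle

\section{Introduction}

An error exponent determines an error probability only up to a subexponential factor. For composite hypotheses this factor is of particular interest, since a composite problem often has the same exponent as its hardest simple instance. The whole cost of not knowing the alternative then lies in the prefactor. We compute this prefactor for the following problem.
\begin{description}
\item[null hypothesis] The systems $A^nB^n$ were prepared in $\rho_{AB}^{\otimes n}$.
\item[alternative hypothesis] They were prepared in $\tau_A^{\otimes n}\otimes\sigma_{B^n}$, with $\sigma_{B^n}$ unknown and unrestricted.
\end{description}
All systems are finite-dimensional, and the support of the state $\tau_A$ contains that of $\rho_A$. The choice $\tau_A=\rho_A$ leads to mutual information, and the maximally mixed state leads to conditional entropy.

Let $\hat\alpha_n(R)$ be the least type-I error of a test whose type-II error is at most $e^{-nR}$ for every $\sigma_{B^n}$. The Hoeffding bound of Hayashi and Tomamichel~\cite{HT} states that
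\begin{equation}\label{eq:HT}
\lim_{n\to\infty}-\frac1n\log\hat\alpha_n(R)=E(R):=\sup_{0<s<1}\frac{1-s}{s}\,(I_s-R),
\end{equation}
where $I_s=\min_{\sigma_B}D_s(\rho_{AB}\|\tau_A\otimes\sigma_B)$ and $D_s$ is the Petz R\'enyi divergence. We work in the range $I_0<R<I_1$, where the supremum is attained at a unique $s\in(0,1)$.

\paragraph*{Main Results.}
We evaluate $\hat\alpha_n(R)$ up to a factor $1+o(1)$, for every such pair $(\rho_{AB},\tau_A)$ and all but finitely many $R\in(I_0,I_1)$. In Section~\ref{sc:types} we divide the pairs into non-lattice, lattice and singular ones, and also into commuting and noncommuting ones. For non-lattice pairs, Theorem~\ref{th:main} gives
\begin{equation}\label{eq:intro}
\hat\alpha_n(R)=(1+o(1))\;s(1-s)^{\frac{1-s}{s}}\Big(\frac{\kappa(s)}{\sqrt n}\Big)^{1/s}\,\cZ\;e^{-nE(R)} .
\end{equation}
Here $\kappa(s)=1/(s(1-s))$ for commuting pairs and $\kappa(s)=\pi/\sin\pi s$ otherwise. The constant $\cZ=\cZ_U(1/s)$ is defined in~\eqref{eq:Z}. It is an elementary function of single-copy data and of the roots of one scalar equation.

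For lattice pairs the power of $n$ is the same, and the constant is replaced by an explicit Fourier series that may oscillate with $n$. For singular pairs, which include all pure states with $\tau_A=\rho_A$, the power is $n^{-1/2}$ and Theorem~\ref{th:sing} gives its coefficient.

The converse in~\eqref{eq:HT} needs only one i.i.d.\ alternative, $\sigma_{B^n}=\sigma^{\otimes n}$. This is in general not enough for~\eqref{eq:intro}, as Corollary~\ref{cor:gap} shows. In the non-lattice case we use instead states proportional to
\[
\big((\sigma^{\otimes n})^{s/2}\,e^{-Y_n^2/2u}\,(\sigma^{\otimes n})^{s/2}\big)^{1/s},
\]
where $Y_n$ is a collective observable that need not commute with $\sigma^{\otimes n}$. The main work is to show that no other state on $B^n$ does better, and to find the limit of the normalization.

\paragraph*{Related Work.}
The bound~\eqref{eq:HT} extends the quantum Hoeffding bound for simple hypotheses~\cite{hayashi07,nagaoka06}. Exponents were later found for other composite alternatives~\cite{TH,burri,FH}. The closest work on prefactors is that of Cheng and Liu~\cite{CL}. They bound the binary error within a factor of two by the harmonic mean of the Nussbaum--Szko\l a distributions~\cite{NS}. From this they obtain the Hoeffding error for two \emph{simple} hypotheses up to a constant factor~\cite[Thms.~4.2 and~6.5]{CL}. We take the harmonic mean from their work. We show that, at non-exceptional rates for noncommuting pairs, it approximates the error up to an exponentially smaller remainder, uniformly over the composite alternative. For simple hypotheses and fixed type-I error, the optimal error is known up to constant factors by~\cite{CL,GW}.

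Classical exact asymptotics go back to Bahadur and Ranga Rao~\cite{BR}. Polynomial prefactors for classical composite i.i.d.\ hypotheses appear in~\cite{VE}. Our distinction between singular and nonsingular pairs follows Altu\u g and Wagner~\cite{AW}. Polyanskiy~\cite{polyanskiy} observed that the least favourable distribution in the classical problem need not be a product, and non-product distributions also enter the refined coding converse of Moulin~\cite{moulin}. Our proofs use Coulson's integral for the trace norm~\cite{coulson} and the Gaussian model of the quantum central limit theorem~\cite{petz,KG}.

\paragraph*{Outline.}
Section~\ref{sc:pre} collects norm inequalities and proves a one-shot estimate. Section~\ref{sc:mi} introduces the single-copy quantities that enter the prefactor. In Section~\ref{sc:prob} we define the testing problem and reduce it to a spectral optimization. Section~\ref{sc:main} treats nonsingular pairs and Section~\ref{sc:sing} singular pairs. The Gaussian limit is proved in the appendix.

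\section{Notation and Preliminaries}\label{sc:pre}

Logarithms are natural. Complex powers of a positive semi-definite operator are taken on its support, and identity factors are suppressed. The letters $C,c$ denote positive constants that are independent of $n$ and may change from line to line.

\subsection{Norms}

We write $\|\cdot\|_r$ for the Schatten norms and use H\"older's inequality freely. We also need three known facts.
\begin{enumerate}
\item[(F1)] For $F,G\ge0$ and $j\in\mathbb N$ we have $\tr(FG)^j\le\tr[F^jG^j]$~\cite{LT}.
\item[(F2)] For a completely positive map $\Phi$, the norm $\|\Phi\|_{r\to2}=\max_Z\|\Phi(Z)\|_2/\|Z\|_r$ is attained at some $Z\geq0$~\cite{watrous}. If $r\ge2$, then $\|\Phi^{\otimes n}\|_{r\to2}=\|\Phi\|_{r\to2}^n$~\cite[Thm.~13]{DJKR}.
\item[(F3)] For a state $\sigma>0$ let $\|Z\|_{p,\sigma}=\|\sigma^{1/(2p)}Z\sigma^{1/(2p)}\|_p$. If $p\ge2$, then $\|Z\|_{p,\sigma}\le\|Z\|_{2,\sigma}^{2/p}\|Z\|_\infty^{1-2/p}$ by complex interpolation~\cite{beigi}.
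\end{enumerate}
H\"older's inequality gives $\|Z\|_{p,\sigma}\le\|Z\|_{2,\sigma}\le\|Z\|_\infty$ for $1\le p\le2$. Together with (F3), this shows that
\begin{equation}\label{eq:p2}
\|Z\|_{p,\sigma}\le\|Z\|_{2,\sigma}^{1/p}\qquad\text{if } \|Z\|_\infty\le1\text{ and }p\ge1 .
\end{equation}
The norm $\|\cdot\|_{2,\sigma}$ comes from the inner product $\langle Z,Z'\rangle_\sigma=\tr[\sigma^{1/2}Z^\dagger\sigma^{1/2}Z']$.

\subsection{Binary Error and Spectral Means}

Let $P,Q\ge0$ have spectral projectors $P_a,Q_b$. Define
\begin{align}
\Err(P,Q)&=\min_{0\le T\le1}\tr[P(1-T)+QT]=\tfrac12\big(\tr P+\tr Q-\|P-Q\|_1\big),\\
H_k(P,Q)&=\sum_{a,b>0}k(a,b)\tr[P_aQ_b].
\end{align}
We use two functions $k$. Each comes with its Mellin transform $\kappa(z)=\int_0^\infty x^{-z-1}k(x,1)\,dx$:
\begin{equation}\label{eq:k}
k_{\rm c}(a,b)=\min\{a,b\},\quad\kappa_{\rm c}(z)=\frac1{z(1-z)};\qquad
k_{\rm q}(a,b)=\frac{ab}{a+b},\quad\kappa_{\rm q}(z)=\frac\pi{\sin\pi z}.
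\end{equation}
Fix $s\in(0,1)$. In both cases $k$ is concave in $b$, $k(a,b)\le a^sb^{1-s}$, and $|\kappa(s+it)|\le C/(1+t^2)$. Mellin inversion gives
\begin{equation}\label{eq:mellin}
H_k(P,Q)=\frac1{2\pi}\int_{\mathbb R}\kappa(s+it)\tr[P^{s+it}Q^{1-s-it}]\,dt .
\end{equation}
If $P$ and $Q$ commute, then $\Err=H_{k_{\rm c}}$. The next lemma is meant for the opposite situation.

\begin{lemma}\label{lm:oneshot}
Let $P,Q\ge0$, $0<\eta<s<1$ and $N\in\mathbb N$. With $H=H_{k_{\rm q}}(P,Q)$,
\begin{equation}
|\Err(P,Q)-H|\le\frac{3H}{\sqrt N}+\frac{\log N}{\eta}\sum_{r=s\pm\eta}\tr\big(P^{r/2}Q^{(1-s)/2}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\int_0^\infty\log(1+x^2/y^2)\,dy=\pi|x|$, every Hermitian $Z$ satisfies $\|Z\|_1=\frac2\pi\int_0^\infty\log|\det(1+iZ/y)|\,dy$. We apply this to $P$, $-Q$ and $P-Q$, and use the factorization
\[
1+\frac{i(P-Q)}y=\Big(1+\frac{iP}y\Big)(1-J_y)\Big(1-\frac{iQ}y\Big),\qquad J_y=\frac P{P-iy}\,\frac Q{Q+iy}.
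\]
As $\|J_y\|_\infty<1$, we obtain
\begin{equation}\label{eq:series}
\Err(P,Q)=-\frac1\pi\int_0^\infty\log|\det(1-J_y)|\,dy=\frac1\pi\int_0^\infty\sum_{j\ge1}\frac{\operatorname{Re}\tr J_y^j}{j}\,dy .
\end{equation}
The term $j=1$ equals $H$, because $\frac1{2\pi}\int_{\mathbb R}\frac{ab\,dy}{(a-iy)(b+iy)}=\frac{ab}{a+b}$.

Put $F=P(P^2+y^2)^{-1/2}$, $G=Q(Q^2+y^2)^{-1/2}$ and $D=F^{1/2}G^{1/2}$. The two factors of $J_y$ are normal with moduli $F$ and $G$. Hence $\tr J_y^j=\tr(V_1DV_2D^\dagger)^j$ for some unitaries $V_1,V_2$, and H\"older's inequality gives $|\tr J_y^j|\le\|D\|_{2j}^{2j}=\tr(FG)^j$.

For $j>N$ we use (F1). With $x=\min\{a,b\}\le2k_{\rm q}(a,b)$ and $j\geq2$,
\[
\int_0^\infty\Big(1+\frac{y^2}{a^2}\Big)^{-j/2}\Big(1+\frac{y^2}{b^2}\Big)^{-j/2}dy\le\int_0^\infty\frac{dy}{1+jy^2/(2x^2)}=\frac{\pi x}{\sqrt{2j}}.
\]
So these terms contribute at most $\sqrt2H\sum_{j>N}j^{-3/2}\le3H/\sqrt N$ to~\eqref{eq:series}.

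For $2\le j\le N$ we use $\tr(FG)^j\le\tr(FG)^2=\|F^{1/2}GF^{1/2}\|_2^2$. This expression is increasing in $G$, and by symmetry in $F$. For $0<r\le2$ we have $F\le(P/y)^{r/2}$ and $G\le(Q/y)^{(1-s)/2}$, so
\[
\tr(FG)^2\le y^{s-r-1}\tr\big(P^{r/2}Q^{(1-s)/2}\big)^2 .
\]
Integrate with $r=s-\eta$ on $y\le1$ and $r=s+\eta$ on $y>1$, and use $\sum_{j=2}^N1/j\le\log N$.
\end{proof}

\section{R\'enyi Mutual Information and Its Fluctuations}\label{sc:mi}

\subsection{Definitions and Basic Properties}

Write $\rho=\rho_{AB}$ and $\tau=\tau_A$. Compressing a test to the support of $(\tau\otimes\rho_B)^{\otimes n}$ increases neither error, so we assume $\tau>0$ and $\rho_B>0$. The central object is the entire operator-valued function
\begin{equation}
M(z)=\tr_A[\rho^z\tau^{1-z}]=\sum_\ell e^{z\ell}M_\ell .
\end{equation}
If $P_a,Q_b$ are the spectral projectors of $\rho,\tau$, then $M_\ell\geq0$ is the sum of $b\tr_A[Q_bP_aQ_b]$ over all $a,b>0$ with $\log(a/b)=\ell$. Since $M(1)=\rho_B$, we have $M(r)>0$ for all real $r$.

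Let $\phi(r)=r\log\tr M(r)^{1/r}$ for $r>0$. For $r\in(0,1)$, H\"older's inequality gives the quantum Sibson formula~\cite{SW,HT}
\begin{equation}\label{eq:sibson}
(r-1)I_r=\max_{\omega}\log\tr[M(r)\omega^{1-r}]=\phi(r).
\end{equation}
The maximum is over states on $B$ and is attained only at $\sigma^*(r)=M(r)^{1/r}/\tr M(r)^{1/r}$. Thus $\phi$ is a maximum of convex functions on $(0,1)$. It is also real analytic on $(0,\infty)$, with $\phi(0^+)=-I_0$, $\phi(1)=0$ and $\phi'(1)=I_1$, where $I_0,I_1$ are defined as limits.

Convexity gives $r\phi'(r)\to0$ as $r\to0$. So if $I_0<I_1$, the analytic function $r\phi'(r)-\phi(r)$ increases strictly from $I_0$ to $I_1$ on $(0,1)$. Differentiating in~\eqref{eq:HT}, we see that each $R\in(I_0,I_1)$ has a unique optimal order $s$, and
\begin{equation}\label{eq:RE}
R=s\phi'-\phi,\qquad E:=E(R)=-\phi-(1-s)\phi' .
\end{equation}
From now on $R$ is fixed, and $\phi,\phi'$ without argument are evaluated at $s$. We put
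\[
p=1/s,\qquad\sigma=\sigma^*(s),\qquad\sigma_n=\sigma^{\otimes n},\qquad\text{so that}\quad M(s)=e^\phi\sigma^s .
\]

\subsection{Classification of Pairs}\label{sc:types}

The condition $[\rho,\tau\otimes\sigma^*(r)]=0$ is equivalent to $[\rho,\tau^r\otimes M(r)]=0$, and the last commutator is entire in $r$. If it vanishes identically, we call the pair $(\rho,\tau)$ \emph{commuting}. Otherwise the pair is \emph{noncommuting}, the commutator has finitely many zeros in $(0,1)$, and we call the corresponding rates \emph{exceptional}. A commuting pair has no exceptional rates. We set
\[
(k,\kappa)=(k_{\rm c},\kappa_{\rm c})\ \text{ for commuting pairs},\qquad(k,\kappa)=(k_{\rm q},\kappa_{\rm q})\ \text{ for noncommuting pairs}.
\]

Next consider the closed group
\begin{equation}
\T=\{t\in\mathbb R:\ e^{it\ell}=e^{it\ell'}\text{ whenever }M_\ell M_{\ell'}\ne0\}.
\end{equation}
The pair is \emph{non-lattice} if $\T=\{0\}$, \emph{lattice} with span $h>0$ if $\T=\frac{2\pi}h\mathbb Z$, and \emph{singular} if $\T=\mathbb R$. The first two types are called \emph{nonsingular}.

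For a lattice pair, operators $M_\ell$ whose labels differ modulo $h$ have orthogonal supports. Let $O$ be the Hermitian operator that equals $(\ell\bmod h)$ on the support of $M_\ell$. For a non-lattice pair let $O=0$. In both cases $O$ commutes with every $M_\ell$, and
\begin{equation}\label{eq:period}
M(z+it)=M(z)e^{itO}\qquad(t\in\T).
\end{equation}
Fix an eigenvalue $c_0$ of $\log\sigma-O$, and define
\[
\Xi_t=e^{it(\log\sigma-O-c_0)},\qquad\T_0=\{t\in\T:\Xi_t=1\}.
\]

\subsection{The Fluctuation Observable}

The operators $W_\ell=e^{s\ell}M(s)^{-1/2}M_\ell M(s)^{-1/2}$ form a measurement on $B$. With $L_j=\sum_\ell\ell^jW_\ell$, define
\begin{equation}
Y=L_1-\log\sigma-\phi',\qquad U=\tr[\sigma(L_2-L_1^2)]\geq0,\qquad V=U+\tr[\sigma Y^2].
\end{equation}
Differentiating $\phi$ gives $\phi'=\tr[\sigma(L_1-\log\sigma)]$, so $\tr[\sigma Y]=0$. If $Z^{(i)}$ denotes $Z$ acting on the $i$-th copy of $B$, we write $Y_n=n^{-1/2}\sum_iY^{(i)}$ and $O_n=\sum_iO^{(i)}$. Finally, let
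\begin{equation}\label{eq:X}
X(t)=e^{-it\phi'}\sigma^{-it/2}\Big(\sum_\ell e^{it\ell}W_\ell\Big)\sigma^{-it/2},\qquad\text{so that}\quad M(z)=e^{\phi+it\phi'}\sigma^{z/2}X(t)\sigma^{z/2}
\end{equation}
for $z=s+it$. By Naimark's theorem, $X(t)$ is a contraction.

\begin{lemma}\label{lm:X}
Let the pair be nonsingular and put $\chi(t)=\|X(t)\|_{2,\sigma}^2$.
\begin{enumerate}
\item[(i)] The function $\chi$ is $\T$-periodic, and $\chi(t)<1$ for $t\notin\T$. There are $c,d>0$ such that $\chi(t)\le1-c(1-\cos dt)$ for all $t$.
\item[(ii)] We have $U>0$ or $[Y,\sigma]\ne0$.
\item[(iii)] For each $v\in\mathbb R$, $\ \big\|X(v/\sqrt n)^{\otimes n}-e^{-Uv^2/2}e^{ivY_n}\big\|_{p,\sigma_n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\chi(t)=\sum_{\ell,\ell'}\langle W_\ell,W_{\ell'}\rangle_\sigma\cos t(\ell-\ell')$, and the coefficients form a probability distribution. Fix $t$, group the labels by the value of $e^{it\ell}$, and let $\bar W_1,\bar W_2,\dots$ be the sums of $W_\ell$ over the groups. Then $\chi(t)=1$ if and only if $\bar W_i\sigma^{1/2}\bar W_j=0$ for all $i\ne j$.

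If $t\in\T$, the $\bar W_i$ are orthogonal projectors commuting with $\sigma$, so this condition holds. Conversely, the condition makes $\bar W_i\sigma^{1/2}=\bar W_i\sigma^{1/2}\bar W_i$ Hermitian. Then the $\bar W_i$ commute with $\sigma$ and are mutually orthogonal projectors. Each $M_\ell$ is supported on the projector of its group, so $t\in\T$. Thus $\chi$ is a characteristic function that equals $1$ exactly on $\T\ne\mathbb R$, and (i) follows.

Expanding~\eqref{eq:X} gives $X(t)=e^{itY}-\frac{t^2}2(L_2-L_1^2)+O(t^3)$. Let $U'=\frac12\|[Y,\sigma^{1/2}]\|_2^2$. Up to terms of order $t^3$,
\begin{gather*}
\langle e^{itY},e^{itY}\rangle_\sigma=1-U't^2,\qquad\langle e^{itY},X(t)\rangle_\sigma=1-(U'+U/2)t^2,\\
\chi(t)=1-(U'+U)t^2 .
\end{gather*}
By (i), $U'+U>0$, which is (ii). Now set $t=v/\sqrt n$ and take $n$-th powers. The squared $(2,\sigma_n)$-norm of the difference in (iii) tends to $(1+1-2)e^{-(U'+U)v^2}=0$. Applying~\eqref{eq:p2} to half of this difference proves (iii).
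\end{proof}

\subsection{The Gaussian Limit}

Let the pair be nonsingular, and let $Y_{ab}$ be the entries of $Y$ in an eigenbasis of $\sigma$ with eigenvalues $\lambda_a$. Let $\omega_1<\dots<\omega_m$ be the distinct positive values of $\log(\lambda_a/\lambda_b)$ with $Y_{ab}\ne0$. Put
\begin{equation}
V_0=\sum_{\lambda_a=\lambda_b}\lambda_a|Y_{ab}|^2,\qquad g_j^2=\sum_{\log(\lambda_a/\lambda_b)=\omega_j}(\lambda_a-\lambda_b)|Y_{ab}|^2 .
\end{equation}
For $u\ge U$ let $\bar u=u+\sum_jg_j^2\coth(s\omega_j/2)$, which is positive by Lemma~\ref{lm:X}(ii). The equation
\begin{equation}\label{eq:secular}
\sum_{j=1}^m\frac{g_j^2\sinh s\omega_j}{\cosh\nu-\cosh s\omega_j}=u
\end{equation}
has one root $\nu_j$ in each interval $(s\omega_j,s\omega_{j+1})$ and one root $\nu_m\in(s\omega_m,\infty]$, where $\nu_m=\infty$ if $u=0$. For $\operatorname{Re}w>0$ define
\begin{equation}\label{eq:Z}
\cZ_u(w)=(2\pi\bar u)^{-w/2}\Big(1+\frac{wV_0}{\bar u}\Big)^{-1/2}\prod_{j=1}^m\Big(\frac{1-e^{-\nu_j}}{1-e^{-s\omega_j}}\Big)^{w}\,\frac{1-e^{-ws\omega_j}}{1-e^{-w\nu_j}},
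\end{equation}
with the principal square root. This is continuous in $u\in[U,\infty)$. The product is empty exactly when $[Y,\sigma]=0$.

\begin{proposition}\label{pr:clt}
Let the pair be nonsingular, let $u\ge U$ be positive, and let $\gamma_u(x)=(2\pi u)^{-1/2}e^{-x^2/2u}$. Put
\begin{equation}\label{eq:K}
K_n=\sigma_n^{s/2}\gamma_u(Y_n)\,\sigma_n^{s/2}.
\end{equation}
Then, for $t\in\T$,
\begin{equation}
\lim_{n\to\infty}\tr\big[K_n^{p+ipt}e^{-it(O_n+nc_0)}\big]=\begin{cases}\cZ_u(p+ipt)&\text{if }t\in\T_0,\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:clt}. In particular, $\tr K_n^p\to\cZ_u(p)$, and $|\cZ_u(p+ipt)|\le\cZ_u(p)$ for $t\in\T_0$. Note that $K_n$ commutes with $O_n$.

\section{Problem Definition and Operational Quantities}\label{sc:prob}

A test $0\le T\le1$ has type-II error at most $e^{-nR}$ for all $\sigma_{B^n}$ if and only if $\tr_{A^n}[\tau^{\otimes n}T]\le e^{-nR}$. Hence
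\begin{align}
\hat\alpha_n(R)&=\min_{0\le T\le1}\big\{\tr[\rho^{\otimes n}(1-T)]:\ \tr_{A^n}[\tau^{\otimes n}T]\le e^{-nR}\big\}\nonumber\\
&=\sup_{S\ge0}\big\{\Err(\rho^{\otimes n},\tau^{\otimes n}\otimes S)-e^{-nR}\tr S\big\}.\label{eq:dual}
\end{align}
The second line follows from Sion's minimax theorem~\cite{sion}, with the operator $S$ on $B^n$ as Lagrange multiplier. We substitute $S=e^{n\phi'}\Sigma$. By~\eqref{eq:RE},
\begin{equation}\label{eq:scale}
e^{-nR}\tr S=e^{-nE}\tr\Sigma,\qquad e^{n\phi}(\tr S)^{1-s}=e^{-nE}(\tr\Sigma)^{1-s}.
\end{equation}
This suggests the normalized functional
\begin{equation}
\cF_n(\Sigma)=e^{nE}H_k\big(\rho^{\otimes n},\tau^{\otimes n}\otimes e^{n\phi'}\Sigma\big).
\end{equation}

We now specify its domain $\cD_n$. For a noncommuting pair, $\cD_n$ consists of all $\Sigma\ge0$. For a commuting pair, observe that
\[
\sigma^*(r)^{it}M(z)\sigma^*(r)^{-it}=\tr_A[\tau^{-it}\rho^z\tau^{it}\tau^{1-z}]=M(z).
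\]
So all the states $\sigma^*(r)$ commute. The operators $\sigma^*(r)\sigma^{-1}$ therefore generate a commutative unital $*$-algebra $\cA$, and $\cA$ commutes with $\rho$. We have
\begin{equation}\label{eq:inA}
M(z)\sigma^{-z}\in\cA
\end{equation}
for $z\in(0,1)$, and by analytic continuation for all $z$. Differentiating at $z=s$ shows that $Y\in\cA$. In this case $\cD_n$ consists of the positive semi-definite elements of $\sigma_n\cA^{\otimes n}$.

\begin{proposition}\label{pr:reduce}
If $R\in(I_0,I_1)$ is not exceptional, there is $c>0$ such that
\begin{equation}
e^{nE}\hat\alpha_n(R)=\sup_{\Sigma\in\cD_n}\{\cF_n(\Sigma)-\tr\Sigma\}+O(e^{-cn}).
\end{equation}
\end{proposition}

\begin{proof}
First let the pair be noncommuting. Put $\vartheta=(1-s)/2$ and $\Phi_r(Z)=\rho^{r/4}(\tau^\vartheta\otimes Z)\rho^{r/4}$. For a state $\omega$ on $B$,
\[
\|\Phi_s(\omega^\vartheta)\|_2^2=\tr[M(s)\omega^{1-s}]-\tfrac12\big\|[\rho^{s/2},(\tau\otimes\omega)^\vartheta]\big\|_2^2<e^\phi .
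\]
The inequality is strict for $\omega\ne\sigma$ by~\eqref{eq:sibson}, and for $\omega=\sigma$ because $R$ is not exceptional. By (F2) and continuity in $r$, there are $\eta\in(0,s)$ and $c>0$ with $\|\Phi_{s\pm\eta}\|_{1/\vartheta\to2}^2\le e^{\phi-3c}$.

Let $P=\rho^{\otimes n}$ and $Q=\tau^{\otimes n}\otimes S$. Since $1/\vartheta>2$, (F2) gives, for $r=s\pm\eta$,
\[
\tr(P^{r/2}Q^\vartheta)^2=\|\Phi_r^{\otimes n}(S^\vartheta)\|_2^2\le e^{n\phi-3cn}(\tr S)^{1-s}.
\]
Also $H_k(P,Q)\le\tr[M(s)^{\otimes n}S^{1-s}]\le e^{n\phi}(\tr S)^{1-s}$. Lemma~\ref{lm:oneshot} with $N=\lceil e^{2cn}\rceil$ and~\eqref{eq:scale} now yield, for all $\Sigma\geq0$,
\[
|e^{nE}\Err(P,Q)-\cF_n(\Sigma)|\le Ce^{-cn}(\tr\Sigma)^{1-s},\qquad\cF_n(\Sigma)\le(\tr\Sigma)^{1-s}.
\]
Both the supremum in~\eqref{eq:dual} and the one in the claim can thus be restricted to $\tr\Sigma\le C$, and the claim follows.

Now let the pair be commuting. The operator $\Lambda=\rho(\tau\otimes\sigma)^{-1}$ and $\cA$ generate a commutative algebra $\mathcal C$. For $j\ge1$ we have $\tr_A[\tau\Lambda^j]=M(j)\sigma^{-j}\in\cA$. So $\tr_{A^n}[\tau^{\otimes n}T]\in\cA^{\otimes n}$ for all $T\in\mathcal C^{\otimes n}$, and multipliers $S\in\cD_n$ suffice to enforce the constraint on such tests. For $S\in\cD_n$ the operators $\rho^{\otimes n}$ and $\tau^{\otimes n}\otimes S$ commute. Their optimal test is the projector onto the positive part of $\Lambda^{\otimes n}-S\sigma_n^{-1}$, which lies in $\mathcal C^{\otimes n}$.

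Sion's theorem for tests in $\mathcal C^{\otimes n}$ therefore shows that $\hat\alpha_n(R)$ is at most the supremum~\eqref{eq:dual} restricted to $\cD_n$. The reverse inequality is clear. On $\cD_n$ we have $\Err=H_{k_{\rm c}}$, so the claim holds with no remainder.
\end{proof}

\section{Exact Hoeffding Bound}\label{sc:main}

For a nonsingular pair define
\begin{equation}\label{eq:q}
\Psi(x)=\sum_{t\in\T}\kappa(s+it)e^{-itx},\qquad q(x)=\max_{b>0}\{b^{1-s}\Psi(x+\log b)-b\}.
\end{equation}
In the non-lattice case these are the constants $\Psi=\kappa(s)$ and $q=s(1-s)^{p-1}\kappa(s)^p$. In the lattice case Poisson summation gives, for real $\theta$,
\begin{equation}\label{eq:poisson}
b^{1-s}\Psi(\log b-\theta)=h\sum_{j\in\mathbb Z}e^{-s(\theta+jh)}k(e^{\theta+jh},b).
\end{equation}
So $\Psi$ and $q$ are positive and $h$-periodic. We write $\hat q(t)=\frac1h\int_0^hq(x)e^{-itx}dx$.

\begin{theorem}\label{th:main}
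Let $\rho_{AB}$ and $\tau_A$ be finite-dimensional states such that the support of $\tau_A$ contains that of $\rho_A$. Let $R\in(I_0,I_1)$ be a non-exceptional rate with optimal order $s=1/p$.
\begin{enumerate}
\item[(i)] If the pair is non-lattice, then
\begin{equation}
\lim_{n\to\infty}n^{p/2}e^{nE(R)}\hat\alpha_n(R)=s(1-s)^{p-1}\kappa(s)^p\,\cZ_U(p).
\end{equation}
\item[(ii)] If the pair is lattice, then, with $\theta_n=n(\phi'+c_0)-\frac p2\log n$,
\begin{equation}
n^{p/2}e^{nE(R)}\hat\alpha_n(R)=\sum_{t\in\T_0}\hat q(t)\,e^{it\theta_n}\cZ_U(p+ipt)+o(1).
\end{equation}
The series converges absolutely. All limit points of this sequence lie between the positive numbers $\cZ_U(p)\min q$ and $\cZ_U(p)\max q$.
\end{enumerate}
\end{theorem}

We make no claim at the exceptional rates, or for $R\notin(I_0,I_1)$. In particular, the strong converse and second order results of~\cite{HT} are not refined here.

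Let $\hat\alpha_n^{\rm iid}(R)$ be the optimal type-I error against the single alternative $(\tau\otimes\sigma)^{\otimes n}$. The next statement measures the cost of the composite hypothesis.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{th:main}(i),
\begin{equation}
\lim_{n\to\infty}\hat\alpha_n(R)/\hat\alpha_n^{\rm iid}(R)=(2\pi V)^{p/2}\cZ_U(p).
\end{equation}
If $U>0$ and $Y\ne0$, this limit is strictly larger than $1$.
\end{corollary}

For classical distributions $m=0$, and the limit is $(1+V_0/U)^{p/2}(1+pV_0/U)^{-1/2}$.

We first approximate $\cF_n$ uniformly over the alternative. We then prove achievability and optimality in turn, treating both parts of the theorem together.

\subsection{A Uniform Local Limit Theorem}

Fix $\delta\in(0,1]$ and let $K_n$ be as in~\eqref{eq:K} with $u=U+\delta$. Put $\Theta_n=O_n-n\phi'+\frac p2\log n$ and
\begin{equation}
\widetilde\cF_n(\Sigma)=n^{p/2}\cF_n(n^{-p/2}\Sigma),\qquad
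\cG_n(\Sigma)=\sum_{t\in\T}\kappa(s+it)\tr\big[K_ne^{it\Theta_n}\Sigma^{1-s-it}\big].
\end{equation}
Since $\cD_n$ is a cone, Proposition~\ref{pr:reduce} gives
\begin{equation}\label{eq:an}
a_n:=n^{p/2}e^{nE}\hat\alpha_n(R)=\sup_{\Sigma\in\cD_n}\{\widetilde\cF_n(\Sigma)-\tr\Sigma\}+o(1).
\end{equation}

\begin{lemma}\label{lm:llt}
Let the pair be nonsingular. Then $\widetilde\cF_n(\Sigma)\le C(\tr\Sigma)^{1-s}$ for all $\Sigma\ge0$. For every $x\ge1$ there is $C_x$, independent of $\delta$, such that
\begin{equation}
\limsup_{n\to\infty}\ \sup_{\Sigma\ge0,\ \tr\Sigma\le x}|\widetilde\cF_n(\Sigma)-\cG_n(\Sigma)|\le C_x\delta .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:mellin}, \eqref{eq:RE} and~\eqref{eq:X}, with $z=s+it$,
\begin{equation}\label{eq:F}
\widetilde\cF_n(\Sigma)=\frac{\sqrt n}{2\pi}\int_{\mathbb R}\kappa(z)\,n^{ipt/2}\tr\big[\sigma_n^{z/2}X(t)^{\otimes n}\sigma_n^{z/2}\Sigma^{1-z}\big]dt .
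\end{equation}
By H\"older's inequality and~\eqref{eq:p2}, the trace has modulus at most $\chi(t)^{ns/2}(\tr\Sigma)^{1-s}$. By Lemma~\ref{lm:X}(i), the integral of $\sqrt n\,\chi^{ns/2}$ over a unit interval is bounded, uniformly in $n$ and in the interval. Since $|\kappa(z)|\le C/(1+t^2)$, the first claim follows.

All further estimates are uniform over $\tr\Sigma\le x$. Choose $\eps>0$ so that the $\eps$-neighbourhoods of the points of $\T$ are disjoint and $\chi(t)^{s/2}\le e^{-ct^2}$ for $|t|\le\eps$. Outside these neighbourhoods, the contribution of each unit interval to~\eqref{eq:F} tends to zero. The bound just proved lets us sum over the intervals by dominated convergence, so the total is $o(1)$.

Near $t_0\in\T$ write $t=t_0+v/\sqrt n$ and $\zeta_v=s+iv/\sqrt n$. By~\eqref{eq:period}, this neighbourhood contributes
\begin{equation}\label{eq:peak}
\frac1{2\pi}\int_{|v|\le\eps\sqrt n}\kappa(\zeta_v+it_0)\,n^{ipv/(2\sqrt n)}\,\Upsilon_v(\zeta_v)\,dv,
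\end{equation}
where
\[
\Upsilon_v(\zeta)=\tr\big[\sigma_n^{\zeta/2}X(v/\sqrt n)^{\otimes n}e^{it_0\Theta_n}\sigma_n^{\zeta/2}\Sigma^{1-\zeta-it_0}\big].
\]
The integrand has modulus at most $Cx\,e^{-cv^2}/(1+t_0^2)$. Inserting a factor $e^{-\delta v^2/2}$ therefore changes~\eqref{eq:peak} by at most $Cx\delta/(1+t_0^2)$.

The next step is the reason that no assumption on $\Sigma$ is needed. For fixed $v$, the function $\Upsilon_v$ is entire, and H\"older's inequality gives $|\Upsilon_v(\zeta)|\le x$ on the strip $0<\operatorname{Re}\zeta<1$. Cauchy's estimate then yields
\[
|\Upsilon_v(\zeta_v)-\Upsilon_v(s)|\le\frac{x\,|v|}{\min\{s,1-s\}\sqrt n}.
\]
In $\Upsilon_v(s)$ we may replace $X(v/\sqrt n)^{\otimes n}$ by $e^{-Uv^2/2}e^{ivY_n}$ with error $o(1)$. This follows from H\"older's inequality and Lemma~\ref{lm:X}(iii), since $\Theta_n$ commutes with $\sigma_n$. The scalar factor in~\eqref{eq:peak} tends to $\kappa(s+it_0)$.

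After the insertion, the errors in the integrand tend to zero for each $(v,t_0)$ and are dominated by $Cx\,e^{-\delta v^2/2}/(1+t_0^2)$. So they remain $o(1)$ when integrated over $v$ and summed over $t_0$. The same bound lets us extend the integral to all $v\in\mathbb R$. Finally,
\[
\frac1{2\pi}\int_{\mathbb R}e^{-(U+\delta)v^2/2}e^{ivY_n}\,dv=\gamma_{U+\delta}(Y_n),
\]
and what remains is $\cG_n(\Sigma)$.
\end{proof}

\subsection{Proof of Achievability}

Let $\{|y\rangle\}$ be a common eigenbasis of $K_n$ and $\Theta_n$, with eigenvalues $K_y>0$ and $\Theta_y$. Put $G_y(b)=b^{1-s}\Psi(\log b-\Theta_y)$ and $G_y(0)=0$. This function is concave, in the lattice case by~\eqref{eq:poisson}. Jensen's inequality gives
\begin{align}
\cG_n(\Sigma)-\tr\Sigma&=\sum_y\big(K_y\langle y|G_y(\Sigma)|y\rangle-\langle y|\Sigma|y\rangle\big)\le\sum_y\max_{b\ge0}\{K_yG_y(b)-b\}\nonumber\\
&=\tr\big[K_n^p\,q(p\log K_n-\Theta_n)\big]=:a_{n,\delta}.\label{eq:jensen}
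\end{align}
In the last step we replaced $b$ by $K_y^pb$. By the first claim of Lemma~\ref{lm:llt}, the supremum in~\eqref{eq:an} can be restricted to $\tr\Sigma\le C$. The second claim and~\eqref{eq:jensen} then give
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\,(a_n-a_{n,\delta})\le C\delta ,
\end{equation}
with $C$ independent of $\delta$.

\subsection{Proof of Optimality}

Let $b(x)$ be a maximizer in~\eqref{eq:q}, chosen $h$-periodic in the lattice case and constant otherwise. It satisfies $b(x)\le(\max\Psi)^p$. Equality holds in~\eqref{eq:jensen} for
\begin{equation}
\Sigma_n=K_n^p\,b(p\log K_n-\Theta_n).
\end{equation}
By Proposition~\ref{pr:clt}, $\limsup_n\tr\Sigma_n\le(\max\Psi)^p\cZ_{U+\delta}(p)$, which is bounded for $\delta\in(0,1]$.

We must check that $\Sigma_n\in\cD_n$ when the pair is commuting. Then $Y\in\cA$, so $K_n^p=\sigma_n\gamma_{U+\delta}(Y_n)^p\in\cD_n$. This settles the non-lattice case. In the lattice case take $t=2\pi/h$. By~\eqref{eq:period} and~\eqref{eq:inA}, $e^{it(O-\log\sigma)}\in\cA$. So $e^{it(p\log K_n-\Theta_n)}\in\cA^{\otimes n}$, and $b(p\log K_n-\Theta_n)$ is a function of this unitary.

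Inserting $\Sigma_n$ into~\eqref{eq:an} and using Lemma~\ref{lm:llt}, we obtain
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\,(a_n-a_{n,\delta})\ge-C\delta ,
\end{equation}
again with $C$ independent of $\delta$.

\subsection{Evaluation of the Prefactor}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the non-lattice case $a_{n,\delta}=q\tr K_n^p\to q\,\cZ_{U+\delta}(p)$. Letting $\delta\to0$ in~\eqref{eq:upper} and~\eqref{eq:lower} proves (i).

In the lattice case, $\lambda^pq(p\log\lambda)=\max_b\{\lambda b^{1-s}\Psi(\log b)-b\}$ is finite and convex in $\lambda>0$. So the periodic function $q$ is Lipschitz, and $\sum_t|\hat q(t)|<\infty$. Expanding $q$ in its Fourier series and applying Proposition~\ref{pr:clt} term by term gives
\[
a_{n,\delta}=\sum_{t\in\T}\hat q(t)e^{it\theta_n}\tr\big[K_n^{p+ipt}e^{-it(O_n+nc_0)}\big]=\sum_{t\in\T_0}\hat q(t)e^{it\theta_n}\cZ_{U+\delta}(p+ipt)+o(1).
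\]
As $\delta\to0$, the last series converges to the one in (ii), uniformly in $n$, by dominated convergence. Together with~\eqref{eq:upper} and~\eqref{eq:lower} this proves the formula. The statement on limit points follows from $\min q\le a_{n,\delta}/\tr K_n^p\le\max q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For the simple alternative, \eqref{eq:dual} and~\eqref{eq:an} hold with the supremum restricted to multiples of $\sigma_n$. By the classical central limit theorem,
\[
\cG_n(x\sigma_n)=\kappa(s)x^{1-s}\tr[\sigma_n\gamma_{U+\delta}(Y_n)]\to\kappa(s)x^{1-s}(2\pi(V+\delta))^{-1/2}.
\]
Lemma~\ref{lm:llt} thus gives $n^{p/2}e^{nE}\hat\alpha_n^{\rm iid}(R)\to q\,(2\pi V)^{-p/2}$, and the ratio follows.

If $U>0$, take $u=U$ in the model of Appendix~\ref{app:clt}. H\"older's inequality gives
\[
\cZ_U(p)^s=(\Exp\tr K_\infty^p)^s\ge\Exp\tr[K_\infty\sigma_\infty^{1-s}]=(2\pi V)^{-1/2}.
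\]
Equality would make $K_\infty$ a constant multiple of $\sigma_\infty^s$, so that $\gamma_U(Y_\infty)$ would be constant. This is impossible for $Y\ne0$, since $Y_\infty$ is Gaussian with variance $\tr[\sigma Y^2]>0$.
\end{proof}

\section{Singular Pairs}\label{sc:sing}

For a singular pair the $M_\ell$ have mutually orthogonal supports. An example is a pure state with $\tau_A=\rho_A$, for which $M(z)=\rho_B^{2-z}$. Let $\psi(x)=0$ for $x\le0$, and for $x>0$ let
\[
\psi(x)=\begin{cases}e^{-(p-1)x}(1-e^{-x})&\text{for commuting pairs},\\ e^{-(p-1)x}(1-e^{-x/2})^2&\text{for noncommuting pairs}.\end{cases}
\]

\begin{theorem}\label{th:sing}
Let $\rho_{AB}$, $\tau_A$ and $R$ be as in Theorem~\ref{th:main}, and let the pair be singular. Then $V>0$ and
\begin{equation}
\hat\alpha_n(R)=(1+o(1))\,\frac{B_n}{s\sqrt{2\pi nV}}\,e^{-nE(R)} .
\end{equation}
If the spectrum of $\log M(0)+R$ lies in a progression $x_0+h'\mathbb Z$, with $h'>0$ maximal, then $B_n=h'\sum_{j\in\mathbb Z}\psi(nx_0+jh')$. If it lies in no such progression, then $B_n=\int\psi$. This integral equals $s^2/(1-s)$ for commuting pairs and $s^3/((1-s)(2-s))$ for noncommuting pairs.
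\end{theorem}

\begin{proof}
In a suitable product basis, $M(z)^{\otimes n}=\sum_yd_ye^{z\ell_y}|y\rangle\langle y|$ with $d_y>0$. Put $\mu=e^{-nR}$. By homogeneity of $k$ and Jensen's inequality,
\begin{align*}
H_k(\rho^{\otimes n},\tau^{\otimes n}\otimes S)-\mu\tr S&=\sum_y\langle y|\,d_yk(e^{\ell_y},S)-\mu S\,|y\rangle\\
&\le\sum_y\max_{b\ge0}\{d_yk(e^{\ell_y},b)-\mu b\},
\end{align*}
and a diagonal $S$ attains the bound. For $k_{\rm q}$ the maximum is $e^{\ell_y}(\sqrt{d_y}-\sqrt\mu)_+^2$. For $k_{\rm c}$ it is $e^{\ell_y}(d_y-\mu)_+$, attained at $b=e^{\ell_y}$ if $d_y>\mu$ and at $b=0$ otherwise. This last choice of $S$ lies in $\cD_n$, because $M(0)\in\cA$ and $M(1)\in\sigma\cA$ by~\eqref{eq:inA}.

Draw $y$ with probability $\langle y|\sigma_n|y\rangle=d_y^pe^{\ell_y-np\phi}$, and let $Z_n=\log(d_y/\mu)$. Since $p\phi+(p-1)R=-E$, Proposition~\ref{pr:reduce} becomes
\[
e^{nE}\hat\alpha_n(R)=\Exp\psi(Z_n)+O(e^{-cn}).
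\]
For a singular pair $U=0$ and $\log M(0)+R=-sY$. So $Z_n$ is a sum of $n$ bounded i.i.d.\ variables with mean $0$ and variance $s^2V$. If $V=0$, then $M(0)$ would be scalar and $\phi$ affine, contrary to $I_0<I_1$.

The local limit theorems for lattice and non-lattice sums~\cite[Sec.~3.5]{durrett} give $\sqrt{2\pi ns^2V}\,\Exp\psi(Z_n)=B_n+o(1)$ when $\psi$ is replaced, also in $B_n$, by a continuous function of compact support. The same holds for $\psi$ itself, since it decays exponentially and every unit interval has probability at most $C/\sqrt n$ by the Berry--Esseen theorem. Finally, $B_n$ is bounded away from zero, because $\sum_j\psi(\cdot+jh')$ is positive, continuous and periodic.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{pr:clt}}\label{app:clt}

\subsection{The Gaussian Model}

Let $\xi$ be a centred real Gaussian variable with variance $V_0$. On $L^2(\mathbb R^m)$ consider $m$ oscillators with positions $x_j$ and number operators $N_j=\frac12(x_j^2-\partial_j^2-1)$. Define
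\[
\sigma_\infty=\prod_j(1-e^{-\omega_j})e^{-\omega_jN_j},\qquad Y_\infty=\xi+\sqrt2\sum_jg_jx_j,
\]
and define $K_\infty$ by~\eqref{eq:K}. In this appendix, traces at $n=\infty$ include the expectation over $\xi$. We first compute the spectrum of $K_\infty$ for fixed $\xi$.

For a function $\mathcal Q$ on $\mathbb R^m$, let $\mathcal T[\mathcal Q]$ be the operator with kernel
\[
(2\pi)^{-m/2}\exp\big(-\tfrac12|y-y'|^2-\tfrac12\mathcal Q(y)-\tfrac12\mathcal Q(y')\big).
\]
Mehler's formula states that, in the coordinates $y_j=x_j/\sqrt{\sinh\epsilon_j}$,
\begin{equation}\label{eq:mehler}
\prod_je^{-\epsilon_j(N_j+1/2)}=\mathcal T\Big[\sum_j(\cosh\epsilon_j-1)y_j^2\Big]\qquad(\epsilon_j>0).
\end{equation}
Take $\epsilon_j=s\omega_j$, $D=\operatorname{diag}(\cosh s\omega_j-1)$ and $v_j=g_j\sqrt{2\sinh s\omega_j}$. The operator $K_\infty$ has the same nonzero eigenvalues as
\[
\gamma_u(Y_\infty)^{1/2}\sigma_\infty^s\gamma_u(Y_\infty)^{1/2}=\frac{\prod_j(2\sinh(\omega_j/2))^s}{\sqrt{2\pi u}}\ \mathcal T\Big[y^TDy+\frac{(\xi+v^Ty)^2}{2u}\Big].
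\]
Since $2u+v^TD^{-1}v=2\bar u$, the last bracket equals $(y-y_0)^TD'(y-y_0)+\xi^2/(2\bar u)$ for some $y_0$, where $D'=D+vv^T/(2u)$.

The determinant formula for a rank-one perturbation shows that $D'$ has eigenvalues $\cosh\nu_j-1$, with $\nu_j$ from~\eqref{eq:secular}. It also gives
\[
\frac{\bar u}u=\frac{\det D'}{\det D}=\prod_j\frac{\sinh^2(\nu_j/2)}{\sinh^2(s\omega_j/2)}.
\]
We translate and rotate $y$, and apply~\eqref{eq:mehler} with $\epsilon_j=\nu_j$. The eigenvalues of $K_\infty$ are then found to be
\begin{equation}\label{eq:spec}
\gamma_{\bar u}(\xi)\prod_j\frac{(1-e^{-\omega_j})^s(1-e^{-\nu_j})}{1-e^{-s\omega_j}}\,e^{-\nu_jl_j},\qquad l_1,\dots,l_m\in\{0,1,2,\dots\}.
\end{equation}

Let $t\in\T_0$ and $w=p+ipt$. Then $\sigma^{it}$ is a multiple of $e^{itO}$ and commutes with $Y$, so $t\omega_j\in2\pi\mathbb Z$ for all $j$. Hence $e^{-ws\omega_j}=e^{-\omega_j}$, and $\sigma_\infty^{-it}$ is the scalar $\prod_j(1-e^{-\omega_j})^{-it}$. Summing the $w$-th powers of~\eqref{eq:spec} and averaging over $\xi$ gives
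\begin{equation}\label{eq:value}
\tr[K_\infty^{w}\sigma_\infty^{-it}]=\cZ_u(w)\qquad(t\in\T_0).
\end{equation}

\subsection{Convergence of Vectors}

For $n\le\infty$ consider the Hilbert space of Hilbert--Schmidt operators, which at $n=\infty$ are square-integrable functions of $\xi$. It contains the unit vector $\Omega_n=\sigma_n^{1/2}$. Let $Y_n$ act by left multiplication, and let $\Delta_n^{iy}Z=\sigma_n^{iy}Z\sigma_n^{-iy}$. A \emph{word} is a finite product of unitaries $e^{ivY_n}$ and $\Delta_n^{iy}$, with real parameters that do not depend on $n$.

Write $Y_n(y)=\sigma_n^{iy}Y_n\sigma_n^{-iy}$. Since $\Delta_n\Omega_n=\Omega_n$, the expectation of a word in $\Omega_n$ has the form $\tr[\sigma_n\prod_le^{iv_lY_n(y_l)}]$. For finite $n$ this is the $n$-th power of a single-copy trace. A second order expansion shows that it converges to
\begin{equation}\label{eq:weyl}
\exp\Big(-\frac12\sum_lv_l^2\,\Gamma(0)-\sum_{l<l'}v_lv_{l'}\Gamma(y_{l'}-y_l)\Big),
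\end{equation}
where
\[
\Gamma(y)=\tr[\sigma Y\sigma^{iy}Y\sigma^{-iy}]=V_0+\sum_jg_j^2\,\frac{e^{-i\omega_jy}+e^{-\omega_j}e^{i\omega_jy}}{1-e^{-\omega_j}}.
\]
The right-hand side is also the two-point function of $Y_\infty$ in the Gaussian state. By the Weyl relations, \eqref{eq:weyl} is therefore the expectation of the same word at $n=\infty$. This is the quantum central limit theorem~\cite{petz}.

Call a family of vectors $(Z_n)_{n\le\infty}$ \emph{admissible} if for each $\eta>0$ there is a linear combination $\mathsf w$ of words with
\[
\limsup_{n\to\infty}\|Z_n-\mathsf w_n\Omega_n\|\le\eta\qquad\text{and}\qquad\|Z_\infty-\mathsf w_\infty\Omega_\infty\|\le\eta .
\]
Admissible families form a vector space that is invariant under words and closed under approximation in this sense. By~\eqref{eq:weyl}, inner products of admissible families converge to their values at $n=\infty$.

Bounded continuous functions $f$ of $Y_n$ preserve admissibility. Indeed, by L\'evy's continuity theorem the spectral measures of $Y_n$ in an admissible family $Z_n$ converge weakly to the measure at $n=\infty$. Approximate $f$ by a trigonometric polynomial $f_1$ in $L^2$ of that measure. Then $f_1(Y_n)Z_n$ is admissible, and $\|(f-f_1)(Y_n)Z_n\|$ converges to the small number $\|(f-f_1)(Y_\infty)Z_\infty\|$. The same argument applies to bounded continuous functions of $\log\Delta_n$.

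\subsection{Convergence of Traces}

We first replace $\gamma_u$ in~\eqref{eq:K} by a bounded continuous function $f$ with $\inf f>0$. After rescaling we may assume $f\le1$. Let $\cK_n$ be the positive operator $Z\mapsto K_nZ\sigma_n^{-s}$. If we split $Z$ into columns in an eigenbasis of $\sigma_n$, then $\cK_n$ and $\Delta_n$ become direct sums of bounded operators, also at $n=\infty$. On each summand $\cK_n=\Delta_n^{s/2}f(Y_n)\Delta_n^{s/2}$. With $D_1=(1+\Delta_n^s)^{-1/2}$ and $D_2=\Delta_n^{s/2}D_1$, it follows that
\[
(1+\cK_n)^{-1}=D_1\sum_{j\ge0}\big(D_2(1-f(Y_n))D_2\big)^jD_1 .
\]
The $j$-th term has norm at most $(1-\inf f)^j$, so this resolvent preserves admissibility. By the Stone--Weierstrass theorem, so does every continuous function of $\cK_n$ with compact support in $[0,\infty)$.

For finite $n$ we have $0<K_n\le\sigma_n^s$, and hence $\sigma_n^{-s}\le K_n^{-1}$. Therefore
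\[
\langle\Omega_n,\cK_n^{p+1}\Omega_n\rangle=\tr[K_n^{p+1}\sigma_n^{-s}]\le\tr K_n^p\le1 .
\]
Also $\langle\Omega_\infty,\cK_\infty^p\Omega_\infty\rangle=\tr K_\infty^p\le1$. These bounds let us cut off the function $x^{p/2+ipt}$ at large $x$, with an error that is small uniformly in $n$. Consequently
\[
Z_n(t):=\cK_n^{p/2+ipt}\Omega_n=K_n^{p/2+ipt}\sigma_n^{-it}
\]
is admissible for every real $t$. For $t\in\T$, $w=p+ipt$ and finite $n$,
\begin{equation}\label{eq:inner}
\tr\big[K_n^we^{-it(O_n+nc_0)}\big]=\big\langle Z_n(0),\,Z_n(t)\,\Xi_t^{\otimes n}\big\rangle .
\end{equation}

If $t\in\T_0$, then $\Xi_t=1$ and~\eqref{eq:inner} converges to $\tr[K_\infty^w\sigma_\infty^{-it}]$. If $t\notin\T_0$, then the unitary $\Xi_t\neq1$ has $1$ as an eigenvalue, so it is not scalar and $|\tr[\sigma\Xi_t]|<1$. For any two words we then have
\[
\big\langle\mathsf w_n\Omega_n,(\mathsf w_n'\Omega_n)\,\Xi_t^{\otimes n}\big\rangle=\big(\tr[\sigma\Xi_t]+o(1)\big)^n\to0 .
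\]
Right multiplication by $\Xi_t^{\otimes n}$ is unitary, so~\eqref{eq:inner} tends to zero by approximation.

It remains to return to $\gamma_u$. Let $K_n$ again be as in~\eqref{eq:K}, and let $K_n'=K_n+\eps\sigma_n^s$ with $0<\eps\le1$. The results above apply to $K_n'$, with $f=\gamma_u+\eps$. In each eigenspace of $O_n$ the ordered eigenvalues satisfy $\lambda_i(K_n')\ge\lambda_i(K_n)$. Moreover, $|x^w-y^w|\le s|w|(x^p-y^p)$ for $x\ge y\ge0$. So replacing $K_n'$ by $K_n$ changes the left-hand side of~\eqref{eq:inner} by at most
\[
s|w|\big(\|K_n'\|_p^p-\|K_n\|_p^p\big)\le C|w|\eps .
\]
Here we used $\|K_n'-K_n\|_p=\eps$ and $\|K_n\|_p\le\gamma_u(0)$. For $t\in\T_0$ the same bound holds for $\tr[K_\infty^w\sigma_\infty^{-it}]$, because $\sigma_\infty^{-it}$ is scalar. Letting $\eps\to0$ and using~\eqref{eq:value} proves Proposition~\ref{pr:clt}. \qed

\begin{thebibliography}{99}
\bibitem{HT} M.~Hayashi and M.~Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J. Math. Phys. \textbf{57}, 102201 (2016).
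\bibitem{hayashi07} M.~Hayashi, Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding, Phys. Rev. A \textbf{76}, 062301 (2007).
\bibitem{nagaoka06} H.~Nagaoka, The converse part of the theorem for quantum Hoeffding bound, arXiv:quant-ph/0611289.
\bibitem{TH} M.~Tomamichel and M.~Hayashi, Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions, IEEE Trans. Inf. Theory \textbf{64}, 1064 (2018).
\bibitem{burri} L.~Burri, Doubly minimized Petz and sandwiched R\'enyi mutual information: Operational interpretation from binary quantum state discrimination, arXiv:2406.03213.
\bibitem{FH} K.~Fang and M.~Hayashi, Error exponents of quantum state discrimination with composite correlated hypotheses, arXiv:2508.12901.
\bibitem{CL} H.-C.~Cheng and P.-C.~Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
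\bibitem{NS} M.~Nussbaum and A.~Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).
\bibitem{GW} A.~Grootveld and M.~M.~Wilde, Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors, arXiv:2612.22836.
\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. \textbf{31}, 1015 (1960).
\bibitem{VE} E.~Vera-Sig\"uenza and A.~R.~Esposito, Finite sample bounds for composite hypothesis testing, arXiv:2608.28068.
\bibitem{AW} Y.~Altu\u g and A.~B.~Wagner, On exact asymptotics of the error probability in channel coding: Symmetric channels, IEEE Trans. Inf. Theory \textbf{67}, 844 (2021).
\bibitem{polyanskiy} Y.~Polyanskiy, Saddle point in the minimax converse for channel coding, IEEE Trans. Inf. Theory \textbf{59}, 2576 (2013).
\bibitem{moulin} P.~Moulin, The log-volume of optimal codes for memoryless channels, asymptotically within a few nats, IEEE Trans. Inf. Theory \textbf{63}, 2278 (2017).
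\bibitem{coulson} C.~A.~Coulson, On the calculation of the energy in unsaturated hydrocarbon molecules, Proc. Cambridge Philos. Soc. \textbf{36}, 201 (1940).
\bibitem{petz} D.~Petz, \emph{An Invitation to the Algebra of Canonical Commutation Relations} (Leuven University Press, 1990).
\bibitem{KG} J.~Kahn and M.~Gu\c t\u a, Local asymptotic normality for finite dimensional quantum systems, Commun. Math. Phys. \textbf{289}, 597 (2009).
\bibitem{LT} E.~H.~Lieb and W.~Thirring, in \emph{Studies in Mathematical Physics} (Princeton University Press, 1976), pp.~269--303.
\bibitem{watrous} J.~Watrous, Notes on super-operator norms induced by Schatten norms, Quantum Inf. Comput. \textbf{5}, 58 (2005).
\bibitem{DJKR} I.~Devetak, M.~Junge, C.~King and M.~B.~Ruskai, Multiplicativity of completely bounded $p$-norms implies a new additivity result, Commun. Math. Phys. \textbf{266}, 37 (2006).
\bibitem{beigi} S.~Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, J. Math. Phys. \textbf{54}, 122202 (2013).
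\bibitem{SW} N.~Sharma and N.~A.~Warsi, Fundamental bound on the reliability of quantum information transmission, Phys. Rev. Lett. \textbf{110}, 080501 (2013).
\bibitem{sion} M.~Sion, On general minimax theorems, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{durrett} R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed. (Cambridge University Press, 2019).
\end{thebibliography}

\end{document}
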